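# Exact Minimax Risk for Many Varying Coefficients With Unknown Zero Regions: A Leave-One-Out Filtering Approach

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Existing theory for varying coefficients with zero regions provides rates of convergence. We determine the asymptotic minimax risk, including its constant, when the number of simultaneously active coefficients diverges, possibly almost as fast as the sample size. The risk is the integral of the value of an explicit convex program. It reduces to Pinsker's bound when few coefficients are active. Beyond a critical number it is larger, because the error in each coefficient acts as noise for the others. One estimator attains it without knowing the zero regions or the covariate distribution. We assume integer smoothness, known smoothness and noise parameters, sufficiently long regions, a buffer condition at their endpoints, and a regular sub-Gaussian design whose quadratic forms concentrate. The lower bound is for Gaussian errors. The estimator uses an exhaustive search.

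**KEY WORDS:** Varying coefficient with zero regions; Exact minimax risk; Pinsker's constant; Proportional asymptotics.

## 1 Introduction

A risk factor may matter for some patients and have no effect for others. In a study of preoperative opioid use, Yang et al. (2023) found effects that disappear over whole ranges of body mass index. As such studies record more covariates, two questions arise. How accurately can the effects be estimated, and how much is lost because their zero regions are unknown?

We study these questions in the varying coefficient model (Hastie and Tibshirani, 1993). We observe $n$ independent copies of $(Y,X,W)$, where $W\in[0,1]$ has density $f$ and

$$Y=\sum_{j=1}^pX_j\beta_j(W)+\epsilon,\qquad E\epsilon=0,\quad E\epsilon^2=\sigma^2. \tag{1}$$

Suppose that $\tilde p$ coefficients are not identically zero and that each has smoothness $m$ outside its zero regions. Theorem 1 of Yang et al. (2023) bounds the squared error of a soft-thresholded spline estimator with $q$ basis functions by $O_p(\tilde pq/n+\tilde pq^{-2m})$. This is at best $O_p(\tilde pn^{-2m/(2m+1)})$. The constant is unspecified, and the theorem concerns the range $\tilde p=o(n^{2m/(2m+1)})$ in which the bound tends to zero.

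Kong et al. (2015) and Tu et al. (2020) studied the selection of zero regions, and Bodelet et al. (2026) obtained high-dimensional rates governed by local sparsity. Under global sparsity, Klopp and Pensky (2015) established minimax rates up to constant or logarithmic factors; see also Lee and Mammen (2016) and Ghosh et al. (2025). Exact constants for a single function are due to Pinsker (1980) and, in regression, to Nussbaum (1985) and Efromovich (2013), among others. When the dimension is proportional to $n$, Dicker (2016) found the exact risk over spheres for isotropic Gaussian linear regression. Pathak et al. (2024) characterized the risk over general ellipsoids under random design up to a constant factor. To our knowledge, the exact risk in (1) has not been determined when the effective number of parameters is comparable to $n$.

We determine this risk for integer $m$, for the classes of Section 2.1 and under the conditions of Section S1. Let $s(w)$ count the coefficients active at $w$, and let $L$ bound the root mean square of their $m$th derivatives. For isotropic covariates, the risk is asymptotically $\int R(w)\,dw$, where

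$$R(w)=P_mL^{\frac{2}{2m+1}}\,s(w)\left\{\frac{\sigma^2+R(w)}{nf(w)}\right\}^{\frac{2m}{2m+1}},\qquad P_m=(2m+1)^{\frac1{2m+1}}\left\{\frac{m}{\pi(m+1)}\right\}^{\frac{2m}{2m+1}}. \tag{2}$$

The result goes beyond the earlier rate in three ways. First, it gives the optimal constant for correlated covariates whose law is unknown and depends on $W$. Second, it holds at and above the critical order $s(w)\asymp n^{2m/(2m+1)}$, where the risk is no longer a sum of separate Pinsker risks. Third, it shows that sufficiently long unknown regions cost nothing to first order, without any lower bound on signal strength.

Several ingredients are borrowed. The shapes of the filter and of the prior are Pinsker's. Our iteration is a leave-one-out relative of approximate message passing (Donoho et al., 2009; Bao et al., 2023), and its averaging over distinct observations resembles the construction of Robins et al. (2008). The pilot estimates use the small-ball method (Mendelson, 2015). The selection step is a tournament (Lugosi and Mendelson, 2020), and the lower bound uses a resolvent argument of the type in Bai and Zhou (2008).

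## 2 Method

### 2.1 Coefficients with zero-effect regions

Fix an integer $m\ge1$ and constants $L,\sigma>0$, $\kappa\ge2$ and $a\ge0$. The positive integers $p,\bar s$ and the lengths $\ell,\ell_0\in(0,1]$ may depend on $n$. Put

$$h=\max\{n^{-1/(2m+1)},\ \bar s/n\},\qquad \Delta=\bar sh^{2m},\qquad \Lambda=\log(pn).$$

We write $|\cdot|$ for the Euclidean norm, $\|g\|_2^2=\int_0^1|g|^2$, and $\Sigma(w)=E(XX^T\mid W=w)$. An index set used as a subscript selects a subvector or principal submatrix.

**DEFINITION 1:** A *pattern* is a collection $\mathcal A=(A_1,\dots,A_p)$ of closed subsets of $[0,1]$ with two properties. Every component of each $A_j$, and of its complement, has length at least $\ell$. The active set $S(w)=\{j:w\in A_j\}$ has size $s(w)\le\bar s$ for all $w$. The boundary points of $A_j$ in $(0,1)$ are its *turning points*.

A pattern has at most $\bar s/\ell$ active intervals, and hence at most $2\bar s/\ell$ turning points.

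**DEFINITION 2:** $\mathbb H(\mathcal A)$ consists of the continuous functions $\beta$ with $|\beta_j|\le\kappa$ that satisfy:

- (zero regions) $\beta_j=0$ outside $A_j$;
- (piecewise smoothness) $\beta_j^{(m-1)}$ is absolutely continuous on each component of $A_j$, and $\int_I|\beta^{(m)}|^2\le L^2\int_Is$ for every interval $I$ of length at least $ah$;
- (buffer) if $x$ is a turning point of $A_j$, $|w'-x|\le\ell_0$, and $w$ lies between $x$ and $w'$, then $|\beta_j(w)|\le|\beta_j(w')|+\kappa\bar s^{-1/2}$.

The smoothness requirement holds if each $\beta_j^{(m-1)}$ is $L$-Lipschitz on its active intervals. The kinks created by soft-thresholding are allowed. The buffer requirement holds if $|\beta_j|$ is monotone within $\ell_0$ of each turning point. It also holds if $\beta_j$ is $\kappa$-Lipschitz and $\ell_0\le\bar s^{-1/2}$.

### 2.2 The local risk functional

**DEFINITION 3:** Let $\Sigma$ be positive definite with eigenvalues $\lambda_1,\dots,\lambda_s$, and let $N>0$. For $r\in[0,\infty)^s$, put

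$$\tau=\sigma^2+\sum_l\lambda_lr_l,\qquad \omega_l=\frac{\pi(m+1)}{m}\,\frac{N\lambda_lr_l}{\tau},\qquad \mathcal C(r)=\frac1{2m+1}\sum_lr_l\omega_l^{2m},$$

and define

$$\Psi(\Sigma,N)=\max\Big\{\sum_lr_l:\ \mathcal C(r)\le L^2s\Big\}.$$

The values $\omega_l$ at a maximizer are called the *cutoffs*. With $\Psi=0$ for $s=0$, set

$$R(w)=\Psi\{\Sigma_{S(w)}(w),\,nf(w)\},\qquad \mathcal R_n(\mathcal A)=\int_0^1R(w)\,dw .$$

Here $r_l$ is the error in the $l$th eigendirection, and $\tau$ is the noise variance inflated by all these errors.

### 2.3 Pilot approximations

Split the sample into $D_0$ and $D_2$, each of size $n_0=\lfloor\delta n\rfloor$, and the remainder $D_1$. This subsection uses only $D_0$. On equal bins of length between $\ell_0$ and $2\ell_0$, let $\hat f$ be the histogram of the $W_i$ and let $\hat\Sigma(w)$ be the bin average of $X_iX_i^T$.

Partition $[0,1]$ into *cells* $J$ of equal length $t<\ell/3$, and let $J^+$ be the union of $J$ and its neighbors. Each $A_j$ has at most one turning point in $J^+$. The number $d(J)$ of sets $A_j$ that meet $J^+$ is at most $2\bar s$.

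Let $\mathcal P(\mathcal A,J)$ be the space of functions on $J^+$ whose $j$th coordinate is a polynomial of degree less than $m$ times the indicator of $A_j$. For $\beta\in\mathbb H(\mathcal A)$, let $\beta^J\in\mathcal P(\mathcal A,J)$ consist of its Taylor polynomials at the left ends of the intervals $A_j\cap J^+$.

The *pattern pilot* $\tilde\beta$ uses $t=t_0\sim C_0h$. On $J$ it equals the minimum-norm least squares fit $\tilde\beta^J\in\mathcal P(\mathcal A,J)$ to the observations in $J^+$.

The *global pilot* $\check\beta$ uses $t=t_1\sim C_0\bar s\Lambda/n$. Put $\Gamma_0^2=1+\bar s(h+t_1)^{2m}$. On $J$, this pilot equals any $\beta'\in\bigcup_{\mathcal A'}\mathbb H(\mathcal A')$ for which $(\beta')^J$ has mean squared residual below $C_1\Gamma_0^2$ on $J^+$.

Call two patterns equivalent if their active sets agree at the $W_i$ in $D_0$, at the endpoints of the $t_0$-cells, and at the multiples of $n^{-3}$. Keep one *representative* of each class. A class is specified by the index and the first and last grid points of each active interval. There are therefore at most $\exp(C\bar s\Lambda/\ell)$ representatives.

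### 2.4 Estimation

We first build one candidate for each representative. Group the $t_0$-cells into *blocks* $I$ of length $b=Bt_0$, with midpoints $w_I$. Let $U$ and $G$ be the union and the intersection of the active sets at the two ends of $I$. Call $I$ *regular* if

$$|G|\ge\delta'\bar s,\qquad |U\setminus G|\le(h/\ell)^{1/2}\bar s.$$

On the other blocks, keep $\tilde\beta$.

On a regular block, work with the coordinates in $U$ and write $\hat\Sigma=\hat\Sigma_U(w_I)$. Let $D_I$ be the $n_I$ observations of $D_1$ in $I$. Let $(\lambda_l,o_l)$ be the eigenpairs of $\hat\Sigma_G$, and let $\omega_l$ be the cutoffs of $\Psi(\hat\Sigma_G,n_I/b)$. The filter $T$ multiplies the Fourier coefficient at frequency $\xi_k=2\pi k/b$, $k\in\mathbb Z$, by

$$T_k=\sum_l(1-|\xi_k/\omega_l|^m)_+\,o_lo_l^T\ \oplus\ 1\{|k|\le B^3\}\,\mathrm{Id}_{U\setminus G}.$$

For $j\in G$, let $Q_j$ be the polynomial of degree less than $2m$ that matches the derivatives of $\tilde\beta_j$ of orders $0,\dots,m-1$ at both ends of $I$, taken from inside. For $j\in U\setminus G$, let $Q_j=\tilde\beta_j$. Put

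$$\phi_i(w)=\sum_ke^{\mathrm i\xi_k(w-W_i)}\,T_k\hat\Sigma^{-1}X_{iU}\,1\{|X_{iU}|\le n_I^{3/4}\}.$$

For $D\subseteq D_I$, start from $\beta_D^{[0]}=\tilde\beta$ and define

$$\beta_D^{[\nu]}=Q+\frac1{|D|}\sum_{i\in D}\Big[T\big(\beta_{D\setminus i}^{[\nu-1]}-Q\big)+\phi_i\big\{Y_i-X_{iU}^T\beta_{D\setminus i}^{[\nu-1]}(W_i)\big\}\Big]. \tag{3}$$

The fit on $I$ is $\beta_{D_I}^{[K]}$. Finally, on every block, project the fit at each $w$ onto the convex set

$$\{x:\ x_j=0\text{ for }j\notin U,\ \ \max_j|x_j|\le\kappa,\ \ |x-\check\beta(w)|\le\Gamma\},\qquad\Gamma=C_2\Gamma_0. \tag{4}$$

Discard the candidate if one of these sets is empty.

We now select among the candidates. An *entry* $\alpha$ consists of a candidate $\beta_\alpha$ and a second, arbitrary representative, which serves as a guess at the true pattern. For two entries, put $v=\beta_\alpha-\beta_{\alpha'}$ and $\bar\beta=(\beta_\alpha+\beta_{\alpha'})/2$. Let $U^*=U^*(w)$ be the union of the sets $U$ of their four patterns, so that $|U^*|\le8\bar s$. With all functions evaluated at $W_i$, define

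$$\mathsf D(\alpha,\alpha')=\frac2{n_0}\sum_{i\in D_2}X_{iU^*}^T(\hat f\,\hat\Sigma_{U^*})^{-1}v_{U^*}\,(X_i^T\bar\beta-Y_i).$$

The estimator is $\hat\beta=\beta_{\hat\alpha}$, where $\hat\alpha$ minimizes $\max_{\alpha'}\mathsf D(\alpha,\alpha')$. All choices are made measurably, and $\hat\beta=0$ if a step is undefined.

### 2.5 Hyperparameter specifications

The tuning constants are chosen in the order $\delta$, $\delta'$, $K$, $B$, with the first two small and the last two large. The constant $C_0\ge\max(a,1)$ is sufficiently large given $\delta$, and $C_1,C_2\ge1$ are as required by Lemma 3. The lengths are rounded so that $1/b$ and $1/t_1$ are integers. In Theorem 1, $\delta,\delta'\to0$ and $K,B\to\infty$ sufficiently slowly.

## 3 Theory

### 3.1 Asymptotic properties

Conditions (A1)–(A4) are listed in Section S1 of the Appendix. They require a well-conditioned sub-Gaussian design with Lipschitz $f$ and $\Sigma$, independent sub-Gaussian errors, concentration of quadratic forms, and sufficiently long regions. For fixed $\ell$ and $p$ polynomial in $n$, they permit any $\bar s=o\{n/(\log n)^{2m+1}\}$.

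**THEOREM 1 (Exact Minimax Risk):** *Suppose that Conditions (A1)–(A4) hold.*

*(i) The estimator $\hat\beta$ uses only the data and the constants and sequences in Section 2.1 and in the conditions. Uniformly over patterns $\mathcal A$,*

$$\sup_{\beta\in\mathbb H(\mathcal A)}E\|\hat\beta-\beta\|_2^2\le\mathcal R_n(\mathcal A)+o(\Delta).$$

*(ii) If the errors are Gaussian and $\bar s\to\infty$, then, uniformly over $\mathcal A$,*

$$\inf_{\beta^*}\sup_{\beta\in\mathbb H(\mathcal A)}E\|\beta^*-\beta\|_2^2\ge\mathcal R_n(\mathcal A)-o(\Delta),$$

*where $\beta^*$ may depend on $\mathcal A$ and on the law of $(X,W)$. Without $\bar s\to\infty$, the bound holds with remainder $\{\delta_a+o(1)\}\Delta$, where $\delta_a\to0$ as $a\to\infty$.*

If $\int s\ge c\bar s$ for a fixed $c>0$, Lemma 1 gives $\mathcal R_n(\mathcal A)\asymp\Delta$. With Gaussian errors and $\bar s\to\infty$, the minimax risk is then $\{1+o(1)\}\mathcal R_n(\mathcal A)$, and $\hat\beta$ attains it. At and above the critical order, the total risk does not vanish, but the risk per active coefficient does.

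**COROLLARY 1:** *Under Condition (A1), the following hold wherever $s(w)\ge1$.*

*(i) If $\bar s=o(n^{2m/(2m+1)})$, then*

$$R(w)\sim P_m\{L^2s(w)\}^{\frac1{2m+1}}\left[\frac{\sigma^2\operatorname{tr}\{\Sigma_{S(w)}(w)^{-1}\}}{nf(w)}\right]^{\frac{2m}{2m+1}}.$$

*(ii) If $\Sigma(w)=\mathrm{Id}$, then $R(w)$ is the unique positive root of (2), and is a strictly convex function of $s(w)$. If also $s(w)/n^{2m/(2m+1)}\to\infty$, then*

$$R(w)\sim P_m^{2m+1}L^2s(w)\left\{\frac{s(w)}{nf(w)}\right\}^{2m}.$$

Thus the rate $\tilde pn^{-2m/(2m+1)}$ does not extend past the critical order on these classes. There the noise level disappears from the leading term. Convexity also shows that overlap matters: for isotropic covariates, uniform $W$ and a given total length of the active regions, $\mathcal R_n$ is smallest when $s(w)$ is constant.

### 3.2 Short regions

Condition (A4) includes $h\log(pn)=o(\ell)$. The next result shows that, for $\bar s$ up to the critical order, $h\log p$ cannot be replaced by anything of smaller order.

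**THEOREM 2:** *Assume (A1), Gaussian errors as in (A2), and $\bar s\le\min\{n^{2m/(2m+1)},p^{1/2}\}$. If $\ell\to0$, $h+\ell_0=o(\ell)$ and $\ell=o(h\log p)$, then*

$$\Delta^{-1}\inf_{\beta^*}\sup_{\mathcal A}\sup_{\beta\in\mathbb H(\mathcal A)}E\|\beta^*-\beta\|_2^2\to\infty,$$

*whereas $\sup_{\mathcal A}\mathcal R_n(\mathcal A)=O(\Delta)$.*

## 4 Discussion

For the classes considered here, Theorem 1 replaces a convergence rate by the exact risk and extends it through the critical order of sparsity.

The scope differs from that of Yang et al. (2023) in some respects. We treat integer smoothness, impose Conditions (A1)–(A4) and the buffer requirement, and take $m$, $L$ and $\sigma$ as known. Our estimator is not the soft-thresholded spline estimator, and we make no claim about confidence intervals or recovery of turning points. For bounded $\bar s$, the constant is shown to be optimal only as $a\to\infty$. We do not know whether the same risk can be attained in polynomial time, or whether the power $2m+1$ of the logarithm in (A4) is needed.

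## REFERENCES

- Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statistica Sinica* **18**, 425–442.
- Bao, Z., Han, Q., and Xu, X. (2023). A leave-one-out approach to approximate message passing. arXiv:2312.05911.
- Bodelet, J., La Vecchia, D., Lederer, J., and Chén, O. Y. (2026). Local inference for high-dimensional time series. arXiv:2611.09676.
- Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* **22**, 1–37.
- Donoho, D. L., Maleki, A., and Montanari, A. (2009). Message-passing algorithms for compressed sensing. *Proceedings of the National Academy of Sciences* **106**, 18914–18919.
- Efromovich, S. (2013). Nonparametric regression with the scale depending on auxiliary variable. *The Annals of Statistics* **41**, 1542–1568.
- Ghosh, S., Bhogale, S., and Deshpande, S. K. (2025). Fitting sparse high-dimensional varying-coefficient models with Bayesian regression tree ensembles. arXiv:2510.08204.
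- Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. *Journal of the Royal Statistical Society, Series B* **55**, 757–796.
- Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: Nonasymptotic minimax study. *The Annals of Statistics* **43**, 1273–1299.
- Kong, D., Bondell, H. D., and Wu, Y. (2015). Domain selection for the varying coefficient model via local polynomial regression. *Computational Statistics and Data Analysis* **83**, 236–250.
- Lee, E. R. and Mammen, E. (2016). Local linear smoothing for sparse high dimensional varying coefficient models. *Electronic Journal of Statistics* **10**, 855–894.
- Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society* **22**, 925–965.
- Mendelson, S. (2015). Learning without concentration. *Journal of the ACM* **62**, Article 21.
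- Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *The Annals of Statistics* **13**, 984–997.
- Pathak, R., Wainwright, M. J., and Xiao, L. (2024). Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *The Annals of Statistics* **52**.
- Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission* **16**, 120–133.
- Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.
- Tu, C. Y., Park, J., and Wang, H. (2020). Estimation of functional sparsity in nonparametric varying coefficient models for longitudinal data analysis. *Statistica Sinica* **30**, 439–465.
- Vapnik, V. N. and Chervonenkis, A. Y. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* **16**, 264–280.
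- Yang, Y., Pan, Z., Kang, J., Brummett, C., and Li, Y. (2023). Simultaneous selection and inference for varying coefficients with zero regions: A soft-thresholding approach. *Biometrics* **79**.

## APPENDIX

### S1 Technical conditions

**(A1)** The values of $f$ and the eigenvalues of $\Sigma(w)$ lie in $[1/\kappa,\kappa]$. Both $f$ and $\Sigma$ are $\kappa$-Lipschitz, the latter in operator norm. Given $W$, each $u^TX$ has sub-Gaussian norm at most $\kappa|u|$.

**(A2)** The error is independent of $(X,W)$ and has sub-Gaussian norm at most $\kappa\sigma$.

**(A3)** For a given sequence $\vartheta_n\to0$, we have $\operatorname{var}(X_U^TMX_U\mid W=w)\le\vartheta_n(nh)^2$ for all $w$, all $|U|\le2\bar s$ and all $\|M\|\le1$.

**(A4)** $h\Lambda+h^{-2m}(\bar s\Lambda/n)^{2m+1}=o(\ell)$, $\ \bar s\Lambda/n=o(\ell_0)$, and $\ell_0=o(\ell)$.

Under (A1), the variance in (A3) is $O(\bar s^2)$. Hence (A3) is automatic when $\bar s=o(n^{2m/(2m+1)})$. It holds for every $\bar s$ if, given $W$, the vector $\Sigma(W)^{-1/2}X$ has independent centered entries, since the variance is then $O(\bar s)$.

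Below, $c$ and $C$ are positive constants. The tuning constants are fixed while $n\to\infty$. All remainders are uniform over patterns, coefficients, admissible laws and blocks. We repeatedly use

$$nh^{2m+1}=\max(1,\Delta),\qquad \bar s/(nh)\le\min(1,\Delta),\qquad nh\ge n^{2/3}.$$

### S2 The risk functional and the pilots

**LEMMA 1:** *Let the eigenvalues of $\Sigma$ lie in $[1/(2\kappa),2\kappa]$ and let $N\asymp n$. At a maximizer in Definition 3, put*

$$v_l=\frac{2m}{2m+1}\frac{r_l}{\tau}=\frac{c_m\omega_l}{N\lambda_l},\qquad c_m=\frac{2m^2}{\pi(m+1)(2m+1)},\qquad\rho=\sum_l\lambda_lv_l.$$

*(a) We have $\rho\le2m/(2m+1)$, and there are $\mu,\eta>0$ with*

$$\mu\omega_l^{2m}=1+\eta\lambda_l,\qquad\eta=\frac{\sum_lv_l}{1-\rho}\le C,\qquad\Psi=\mu L^2s+\eta\sigma^2.$$

*(b) We have $\omega_l\asymp\min\{n^{1/(2m+1)},n/s\}$ and $r_l\asymp\mu\asymp\omega_l^{-2m}$.*

*(c) Let $\gamma\le1/2$. Suppose that $\Sigma$ is within $\gamma$ of a principal submatrix of an $s'\times s'$ matrix $\Sigma'$ with the same eigenvalue bounds. If $s\ge(1-\gamma)s'$ and $|N/N'-1|\le\gamma$, then $\Psi(\Sigma,N)$ and $\Psi(\Sigma',N')$ agree within a factor $1+C\gamma$.*

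*Proof.* (a) The bound on $\rho$ follows from $\sum\lambda_lr_l\le\tau$. The function $\mathcal C$ is proportional to $\sum\lambda_l^{2m}r_l^{2m+1}/\tau^{2m}$, so it is convex and coercive. Its derivatives are $\partial_l\mathcal C=\omega_l^{2m}-2m\lambda_l\mathcal C/\tau$.

The Karush–Kuhn–Tucker conditions give $\mu\ge0$ with $\mu\,\partial_l\mathcal C\ge1$, with equality when $r_l>0$. Thus $\mu>0$, $\mathcal C=L^2s$, and every $r_l>0$. This is the first identity, with $\eta=2m\mu L^2s/\tau$. Multiplying it by $r_l$ and summing gives

$$(2m+1)\mu L^2s=\Psi+\eta(\tau-\sigma^2).$$

Both remaining identities follow on substituting $2m\mu L^2s=\eta\tau$.

(b) By (a), all $\omega_l$ have a common order $\omega$, and so all $r_l$ have a common order $r$. The constraint gives $r\asymp\omega^{-2m}$. The definition of $\omega_l$ gives $\omega(1+sr)\asymp nr$. Hence $\omega^{2m+1}+s\omega\asymp n$.

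(c) By interlacing and Weyl's inequality, the increasingly ordered eigenvalues satisfy $\sum_{l\le s}|\lambda_l-\lambda_l'|\le C\gamma s$. Transfer a maximizer of either problem to the other by adding zeros or deleting entries. Its entries are comparable, so the objective and $\mathcal C/s$ change by factors $1+O(\gamma)$. Rescaling restores feasibility, because $\mathcal C(xr)\le x\,\mathcal C(r)$ for $0\le x\le1$. ∎

*Proof of Corollary 1.* In (i), Lemma 1 gives $\tau=\sigma^2+o(1)$ at the maximizer, and Hölder's inequality gives the upper bound. Taking $r_l\propto1/\lambda_l$ and using $\tau\ge\sigma^2$ gives the lower bound.

In (ii), the $r_l$ are equal, and the active constraint is (2). It makes $s$ proportional to $R(\sigma^2+R)^{-2m/(2m+1)}$, which is increasing and strictly concave in $R$. The last formula follows because $R\to\infty$. ∎

For the next lemma, let $\mathcal G$ be one of two classes. The first is $\mathcal P(\mathcal A,J)$, with $t=t_0$. The second, with $t=t_1$, consists of all differences of two members of $\bigcup_{\mathcal A'}\mathcal P(\mathcal A',J)$. For each coordinate of $g\in\mathcal G$, the turning points cut $J^+$ into at most three segments. Call a segment *long* if its length is at least $t/2$. Let $[g]^2$ be the sum of $\sup g_j^2$ over all coordinates and the interiors of their long segments.

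**LEMMA 2:** *If $C_0$ is large enough, then with probability at least $1-n^{-3}$ the number of observations of $D_0$ in $J^+$ is of order $n_0t$, and*

$$\sum_{i\in D_0,\,W_i\in J^+}\{X_i^Tg(W_i)\}^2\ge cn_0t[g]^2\qquad\text{for all }g\in\mathcal G.$$

*Proof.* Let $\psi(w)$ be the sum of $g_j(w)^2$ over those $j$ for which $w$ lies inside a long segment. Then $\psi\le[g]^2$. Equivalence of norms on polynomials gives $\int\psi\ge ct[g]^2$. Hence $|g|\ge c[g]$ on a set of measure at least $ct$. By (A1) and the Paley–Zygmund inequality,

$$\Pr\{|X^Tg(W)|\ge c[g]\mid W\in J^+\}\ge c.$$

The number $N$ of observations is of order $n_0t$, except with probability $2e^{-cn_0t}$. Since $\mathcal G$ is a cone, it suffices to control the empirical frequencies of the sets $\{|X^Tg(W)|\ge1\}$. If these sets have at most $\mathcal S$ traces on $2N$ points, their frequencies deviate uniformly by more than $x$ with probability at most $4\mathcal Se^{-Nx^2/8}$ (Vapnik and Chervonenkis, 1971).

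For a linear space of dimension at most $d\le N$, Sauer's lemma gives $\log\mathcal S\le Cd\log(2eN/d)$. For the first class, take $d=2m\bar s$, and note that $N\ge c\delta C_0\max(\bar s,n^{2/3})$. For the second class, a pair of patterns acts on $2N$ points in at most $\{2p(2N+1)+1\}^{4\bar s}$ ways. Thus $\log\mathcal S\le C\bar s\Lambda$, while $N\ge c\delta C_0\bar s\Lambda$. A large $C_0$ suffices in both cases. ∎

From now on, $\mathcal A$ is the true pattern. For a $t_0$-cell $J$ and each $j$ active somewhere in $J$, put

$$e_j(J)=\sup_{A_j\cap J^+}|\tilde\beta_j^J-\beta_j^J|+t_0^{m-1/2}\|\beta_j^{(m)}\|_{L_2(J^+)}.$$

**LEMMA 3:** *There is an event $\mathcal E_0$, determined by $D_0$ and of probability $1-O(n^{-2})$, with the following properties.*

*(a) On $\mathcal E_0$, $|\hat f-f|$ and $\|\hat\Sigma_U-\Sigma_U\|$ are $o(1)$, uniformly in $w$ and $|U|\le8\bar s$.*

*(b) On $\mathcal E_0$, $\sup_w|\check\beta(w)-\beta(w)|\le\Gamma$.*

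*(c) For every $t_0$-cell, $E\{1_{\mathcal E_0}\sum_je_j(J)^2\}\le C_\delta\,d(J)h^{2m}$.*

*Proof.* Include in $\mathcal E_0$ the conclusions of Lemma 2 for all cells.

(a) Bernstein's inequality and a union bound over index sets and nets of their unit spheres give the error $O[\{\bar s\Lambda/(n\ell_0)\}^{1/2}+\ell_0]=o(1)$.

(b) By Taylor's formula, every $\beta'$ in any class $\mathbb H(\mathcal A')$ satisfies

$$\sum_j\sup_{J^+}|\beta_j'-(\beta')_j^J|^2\le Ct_1^{2m-1}\int_{J^+}|\beta'^{(m)}|^2\le C\Gamma_0^2.$$

The residuals of $\beta^J$ therefore have sub-Gaussian norm $O(\Gamma_0)$. For large $C_1$, the true $\beta$ passes the residual test except with probability $e^{-cn_0t_1}$. If $\beta'$ also passes, Lemma 2 gives $[(\beta')^J-\beta^J]^2\le C\Gamma_0^2$. Thus the squared suprema of the coordinates of $g=\beta'-\beta$ over the long segments sum to at most $C\Gamma_0^2$.

Suppose that $w\in J$ lies in a short segment of coordinate $j$. The ends of that segment are then a turning point $x$ of $A_j$ and a turning point $x'$ of $A_j'$. Both adjacent segments are long, and $|x-x'|<t_1/2\le\ell_0$. Since $\beta_j(x)=\beta_j'(x')=0$, the buffer requirement gives

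$$|g_j(w)|\le|g_j(x)|+|g_j(x')|+2\kappa\bar s^{-1/2}.$$

There are at most $2\bar s$ such coordinates. Squaring and summing proves (b).

(c) Least squares is an orthogonal projection of rank at most $m\,d(J)$. Hence

$$E\sum_i\{X_i^T(\tilde\beta^J-\beta^J)(W_i)\}^2\le Cn_0t_0^{2m+1}d(J)+2\sigma^2m\,d(J).$$

If $j$ is active somewhere in $J$, then $A_j\cap J^+$ is long. Apply Lemma 2 and $1/(nh)\le h^{2m}$. The second term of $e_j(J)$ is controlled by Definition 2, since $t_0\ge ah$. ∎

Taylor's formula and Markov's polynomial inequality give three bounds for $\tilde\beta_j-\beta_j$. Its derivative of order $i<m$ is at most $Ct_0^{-i}e_j(J)$ on $A_j\cap J$. Its $m$th derivative has $L_2$ norm at most $t_0^{1/2-m}e_j(J)$ there. Its total variation on $J$ is at most $Ce_j(J)$.

Replacing $\mathcal A$ by its representative changes neither the fitted polynomials nor the sets $U$ and $G$. On a cell, it changes $\tilde\beta_j$ only for $j\in U\setminus G$, on a set of length at most $n^{-3}$, and by at most $C\{\kappa+e_j(J)\}$. On $\mathcal E_0$, the expected squared $L_2(J)$ change is $O(\bar sn^{-3})=o(h\Delta)$. We absorb it into the remainders below.

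### S3 Proof of Theorem 1(i)

Consider the candidate of the representative of $\mathcal A$. Outside an event of probability $O(n^{-2})$, all blocks satisfy

$$n_I=\{1-2\delta+o(1)\}\,nbf(w_I). \tag{5}$$

Fix a regular block. Condition on $D_0$ in $\mathcal E_0$ and on $n_I$ satisfying (5). Write

$$\langle g,g'\rangle=b^{-1}\int_Ig^Tg',\qquad \|g\|^2=\langle g,g\rangle,\qquad \|g\|_M^2=\langle g,Mg\rangle.$$

Let $u^\nu=\beta_D^{[\nu]}-\beta$ for $|D|=n_I-K+\nu$, and put

$$u_*=-(\mathrm{Id}-T)(\beta-Q),\qquad V=n_I^{-1}\sum_kT_k\hat\Sigma^{-1}T_k.$$

**LEMMA 4:** *For $M\in\{\mathrm{Id},\hat\Sigma\}$ and $1\le\nu\le K$,*

$$E\|u^\nu\|_M^2\le\|u_*\|_M^2+\operatorname{tr}(MV)\big(\sigma^2+E\|u^{\nu-1}\|_{\hat\Sigma}^2\big)+o(1)\big(\Delta+\|u_*\|^2+E\|u^{\nu-1}\|^2\big).$$

*Proof.* Constants in this proof may depend on all tuning constants. By Lemma 1(b), only boundedly many $T_k$ are nonzero. Hence $\sup_I|Tg|\le C\|g\|$ and $\|\phi_i\|\le Cn_I^{3/4}$. Also,

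$$\langle\phi_i,g\rangle=(Tg)(W_i)^T\hat\Sigma^{-1}X_{iU}\,1\{|X_{iU}|\le n_I^{3/4}\}. \tag{6}$$

Define $\bar Tg=E\{\phi_iX_{iU}^Tg(W_i)\}$. On the block, $W$ has density $\{1+o(1)\}/b$ and $\Sigma_U(w)=\hat\Sigma+o(1)$. Given $W$, the truncation occurs with probability $O(n_I^{-1/2})$. Thus (6) and (A1) give $\|\bar T-T\|=o(1)$.

Let $u_{(i)}=\beta_{D\setminus i}^{[\nu-1]}-\beta$ and

$$\zeta_i=\phi_i\{\epsilon_i-X_{iU}^Tu_{(i)}(W_i)\}+\bar Tu_{(i)}.$$

If $E_i$ integrates observation $i$ alone, then $E_i\zeta_i=0$. Recursion (3) becomes

$$u^\nu=u_*+|D|^{-1}\sum_i\zeta_i+|D|^{-1}\sum_i(T-\bar T)u_{(i)}. \tag{7}$$

*Diagonal terms.* We have $\|\phi_i\|_M^2\le X_{iU}^TM'X_{iU}$, where $M'=\hat\Sigma^{-1}(\sum_kT_kMT_k)\hat\Sigma^{-1}$ has bounded norm. Given $W_i$, this quadratic form has mean $n_I\operatorname{tr}(MV)+o(\bar s)$. By (A3), its standard deviation is $o(n_I)$. Cauchy–Schwarz and (A2) give

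$$E_i\|\zeta_i\|_M^2\le n_I\operatorname{tr}(MV)\big(\sigma^2+\|u_{(i)}\|_{\hat\Sigma}^2\big)+o(\bar s)+o(n_I)\|u_{(i)}\|^2.$$

*Cross terms.* For $i\ne j$, put $g_{ij}=u_{(i)}-E_ju_{(i)}$ and $y_{ij}=X_{iU}^Tg_{ij}(W_i)$. Since $E_i\zeta_i=E_j\zeta_j=0$,

$$E\langle\zeta_i,M\zeta_j\rangle=E\big\langle\bar Tg_{ij}-\phi_iy_{ij},\ M(\bar Tg_{ji}-\phi_jy_{ji})\big\rangle.$$

Neither $g_{ij}$ nor $\phi_j$ depends on observation $i$. Therefore (6) and (A1) give

$$E_iy_{ij}^2\le C\|g_{ij}\|^2,\qquad E_i\{|\langle\phi_i,M\phi_j\rangle|\,y_{ij}^2\}\le Cn_I^{3/4}\|g_{ij}\|^2.$$

Using $2|y_{ij}y_{ji}|\le y_{ij}^2+y_{ji}^2$ and symmetry, each of the four products has expectation at most $Cn_I^{3/4}E\|g_{ij}\|^2$ in absolute value.

Now $u_{(i)}$ is a sum of functions of at most $K$ observations each. Its Hoeffding decomposition therefore gives $\sum_jE\|g_{ij}\|^2\le KE\|u^{\nu-1}\|^2$. By symmetry, each cross term is $O(n_I^{-1/4})E\|u^{\nu-1}\|^2$.

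Substitute these bounds into (7), and use $|D|/n_I\to1$ and $\operatorname{tr}(MV)\le C\bar s/n_I\le C\min(1,\Delta)$. ∎

In Steps 1 and 2, $C$ may depend on $\delta$ and $\delta'$, but not on $B$ or $K$. We apply Lemma 1 to $(\hat\Sigma_G,n_I/b)$.

*Step 1: Variance.* Each of $T_k$, $\hat\Sigma^{-1}$ and $M$ differs from its counterpart on $G$, padded with zeros, by a bounded matrix of rank at most $2|U\setminus G|=o(\bar s)$. Moreover,

$$\sum_k(1-|\xi_k/\omega_l|^m)_+^2\le c_m\omega_lb+1,\qquad\omega_lb\ge cB.$$

Hence, for large $n$,

$$\operatorname{tr}V\le(1+C/B)\sum_lv_l,\qquad\operatorname{tr}(\hat\Sigma V)\le(1+C/B)\rho.$$

For large $B$, the latter is at most $\rho_1=(4m+1)/(4m+2)$. Apply Lemma 4 with $M=\hat\Sigma$ for $K-1$ steps, and then once with $M=\mathrm{Id}$. Summing the geometric series and using Lemma 1(a), we obtain

$$E\|u^K\|^2\le(1+C/B)\big(\|u_*\|_{\mathrm{Id}+\eta\hat\Sigma}^2+\eta\sigma^2\big)+C\rho_1^K\|u^0\|^2+o(1)\big(\Delta+\|u_*\|^2+\|u^0\|^2\big). \tag{8}$$

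*Step 2: Bias.* Expectations now also integrate $D_0$ over $\mathcal E_0$. Lemma 3 gives $E\|u^0\|^2\le C\Delta$.

Let $\chi$ be a smooth function that equals one near the ends of $I$, vanishes outside its first and last cells, and satisfies $|\chi^{(i)}|\le Ct_0^{-i}$ for $i\le m$. On the coordinates in $G$, put $\beta^\circ=\beta+\chi(\tilde\beta-\beta)$. The derivative bounds after Lemma 3 give

$$E\|\beta^\circ-\beta_G\|^2\le C\Delta/B,\qquad E\|(\beta^\circ-\beta_G)^{(m)}\|^2\le C\bar s/B.$$

Set $\theta=\beta^\circ-Q_G$, padded with zeros. Its derivatives of order less than $m$ vanish at both ends of $I$. Integration by parts gives $\langle\theta^{(m)},Q_G^{(m)}\rangle=0$, so

$$E\|\theta^{(m)}\|^2\le E\|(\beta^\circ)^{(m)}\|^2\le L^2|U|+C\bar sB^{-1/2}.$$

Since $\theta$ is periodic to order $m-1$, Parseval's identity and Lemma 1(a) yield

$$\|(\mathrm{Id}-T)\theta\|_{\mathrm{Id}+\eta\hat\Sigma}^2\le\sum_l(1+\eta\lambda_l)\,\omega_l^{-2m}\|o_l^T\theta^{(m)}\|^2=\mu\|\theta^{(m)}\|^2.$$

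For $j\in U\setminus G$, the periodic extension of $\beta_j-\tilde\beta_j$ has total variation at most $C\sum_{J\subset I}e_j(J)$. Its $k$th Fourier coefficient is at most this quantity divided by $|k|$. The frequencies beyond $B^3$ therefore have expected squared norm at most $C\Delta/B+o(\Delta)$, after summing over $j$. Consequently,

$$E\|u_*+(\mathrm{Id}-T)\theta\|^2\le C\Delta/B+o(\Delta).$$

Insert these bounds into (8). Using $\mu\le Ch^{2m}$, $|U|=|G|+o(\bar s)$ and $\Psi=\mu L^2|G|+\eta\sigma^2$, we obtain

$$E\|u^K\|^2\le\Psi(\hat\Sigma_G,n_I/b)+C(B^{-1/2}+\rho_1^K)\Delta+o(\Delta).$$

*Step 3: Summation over blocks.* By (5) and Lemma 1(c), the first term is at most $\{1+O(\delta)+o(1)\}R(w)$ for every $w\in I$.

There are at most $2\bar s/\ell$ turning points. Hence the blocks with $|U\setminus G|>(h/\ell)^{1/2}\bar s$ have total length $o(1)$. On the remaining irregular blocks, $d(J)$ is at most $\delta'\bar s$ plus the number of turning points within $2b$ of $J$. By Lemma 3(c), the irregular blocks contribute at most $C_\delta\delta'\Delta+o(\Delta)$.

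On $\mathcal E_0$, the set (4) contains $\beta(w)$. The candidate is therefore retained, and projection does not increase its error. Its expected loss on the good events is at most

$$\mathcal R_n(\mathcal A)+\big\{C\delta+C_\delta\delta'+C_{\delta,\delta'}(B^{-1/2}+\rho_1^K)+o(1)\big\}\Delta, \tag{9}$$

where the first $C$ does not depend on the tuning constants.

*Step 4: Selection.* Condition on $D_0$ and $D_1$, and put $\mathcal L_\alpha=\|\beta_\alpha-\beta\|_2^2$. Let the entry $*$ pair a candidate of smallest loss with the representative of $\mathcal A$. In any comparison with $*$, the set $U^*$ contains the supports of $\beta$ and of both candidates. Lemma 3(a) thus gives

$$E\,\mathsf D(*,\alpha)=2\int v^T(\bar\beta-\beta)+o(1)\|v\|_2\|\bar\beta-\beta\|_2=\mathcal L_*-\mathcal L_\alpha+o(1)(\mathcal L_*+\mathcal L_\alpha).$$

Given $W_i$, each summand is a product of two variables with sub-Gaussian norms at most $C|v(W_i)|$ and $C\Gamma$. Since $|v|\le2\Gamma$, its $k$th absolute moment is at most $k!\,C^k\Gamma^{2k-2}\|v\|_2^2$ for $k\ge2$.

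Bernstein's inequality and a union bound over entries show that, with probability $1-O(n^{-2})$, all deviations from the mean are at most $C(\|v\|_2x_n^{1/2}+x_n)$. Here

$$x_n=\Gamma^2\bar s\Lambda/(n\ell)=o(\Delta)$$

by (A4). Therefore, uniformly in $\alpha$,

$$\mathsf D(*,\alpha)=\mathcal L_*-\mathcal L_\alpha+o(1)(\mathcal L_*+\mathcal L_\alpha+\Delta).$$

Since $\mathcal L_\alpha\ge\mathcal L_*$, it follows that $\max_\alpha\mathsf D(*,\alpha)\le o(1)(\mathcal L_*+\Delta)$. Antisymmetry and the definition of $\hat\alpha$ give $-\mathsf D(*,\hat\alpha)\le\max_\alpha\mathsf D(*,\alpha)$. Hence

$$\mathcal L_{\hat\alpha}\le\{1+o(1)\}\mathcal L_*+o(\Delta).$$

The loss is always at most $C\bar s$, so the exceptional events contribute $O(\bar sn^{-2})=o(\Delta)$. Thus (9) also bounds the risk of $\hat\beta$. Choose the tuning constants in the stated order. A diagonal argument completes the proof. ∎

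### S4 Proof of Theorem 1(ii)

Fix $\gamma\in(0,1/2)$, and partition $[0,1]$ into equal blocks of length $b\sim Bh$. For a block $I$, now let $G$ contain the coordinates active at every point of $[0,1]$ within $2\ell_0+ah$ of $I$. Retain the block if

$$|G|\ge\gamma\bar s,\qquad\sup_Is-|G|\le\bar s\{(\ell_0+h)/\ell\}^{1/2}.$$

Lemma 1(b) gives $R(w)\le Cs(w)h^{2m}$. Counting turning points as before, the discarded blocks contribute at most $\{C\gamma+o(1)\}\Delta$ to $\mathcal R_n(\mathcal A)$. We set $\beta=0$ on them.

On a retained block, apply Definition 3 to $\Sigma=\Sigma_G(w_I)$ and $N=nf(w_I)$, with eigenvectors $o_l$. Then $\Psi=\{1+o(1)\}R(w)$ on $I$. Moreover $\omega_l\asymp1/h$ and $\tau\asymp nh^{2m+1}$, with constants depending on $\gamma$.

Let $\psi_k(w)$ be $\sqrt2\cos(\xi_kw)$ for $k>0$ and $\sqrt2\sin(\xi_kw)$ for $k<0$. Let $\theta=\sum\theta_{lk}\psi_ko_l$, where the sum is over $\gamma'\omega_l\le|\xi_k|<\omega_l$. The $\theta_{lk}$ are independent centered Gaussian variables with variances

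$$\Omega_{lk}=(1-\gamma')\frac{\tau}{Nb\lambda_l}\big(|\omega_l/\xi_k|^m-1\big).$$

Write $\Omega$ for their covariance matrix, and put $F_l(y)=\sum_k(\Omega_{lk}^{-1}+Nb\lambda_l/y)^{-1}$.

As $B\to\infty$ and then $\gamma'\to0$, Riemann sums give, uniformly in $l$,

$$\frac{F_l(u\tau)}{r_l}\to\frac{m+1}m\int_0^1\frac{u(x^{-m}-1)}{u+x^{-m}-1}\,dx.$$

The limit equals one at $u=1$ and exceeds $u$ for $0<u<1$. Similarly, as $B\to\infty$,

$$\frac{\sum_k\xi_k^{2m}\Omega_{lk}}{r_l\omega_l^{2m}}\to(1-\gamma')\frac{m+1}m\int_{\gamma'}^1(x^m-x^{2m})\,dx\le\frac{1-\gamma'}{2m+1}.$$

Put $y_0=(1-\gamma)\tau$. We can thus fix $\gamma'>0$ so that, for all large $B$ and all $w\in I$,

$$F_l(y_0)\ge(1-\gamma)r_l,\qquad E|\theta^{(m)}(w)|^2\le(1-3\gamma'/4)L^2|G|. \tag{10}$$

Also $\|\Omega\|\le Ch^{2m}/B$ and $\operatorname{tr}\Omega\le C\Delta$, with $C$ independent of $B$.

**LEMMA 5:** *Observe $X_{iG}^T\theta(W_i)+\epsilon_i$ at $n_I\sim Nb$ design points drawn from the conditional law on $I$. The Bayes risk for $\|\cdot\|^2$ is at least $(1-\gamma)\Psi-o(\Delta)$.*

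*Proof.* Constants may depend on $\gamma$ and $B$. Let $\Phi(w)$ map the coefficient vector to $\theta(w)$, so that $\|\Phi(w)\|\le C$. Put $z_i=\Phi(W_i)^TX_{iG}$ and $H(w)=\Phi(w)^T\Sigma\Phi(w)$. The average of $H$ over $I$ is diagonal, with entries $\lambda_l$. Define

$$\Pi(x)=\Big(\Omega^{-1}+x^{-1}\sum_iz_iz_i^T\Big)^{-1}.$$

The Bayes risk is $E\operatorname{tr}\Pi(\sigma^2)$. We first take $x=\sigma^2+\iota\Delta$ for a fixed $\iota>0$, so that $x\asymp\tau$. Write $\Pi=\Pi(x)$, and let $\Pi_-$ be the same matrix without observation 1.

*Step 1: Concentration.* Put $y(w)=x+E\operatorname{tr}\{H(w)\Pi_-\}$. We claim that

$$E\{x+z_1^T\Pi_-z_1-y(W_1)\}^2=o(\tau^2). \tag{11}$$

Since $\Pi_-\preceq\Omega$, (A3) and (A1) show that $z_1^T\Pi_-z_1-\operatorname{tr}\{H(W_1)\Pi_-\}$ has $L_2$ norm $o(nh^{2m+1})$. Replacing one observation changes $\Pi_-$ by a matrix of rank at most two and norm at most $Ch^{2m}$. The Efron–Stein inequality therefore bounds the variance of $\operatorname{tr}\{H(w)\Pi_-\}$ by $Cn_Ih^{4m}=o(\tau^2)$. This proves (11).

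*Step 2: A deterministic equivalent.* Let $\bar H=b^{-1}\int_IH/y$ and $\bar\Pi=(\Omega^{-1}+Nb\bar H)^{-1}$. For deterministic $M$ of bounded norm, the resolvent and Sherman–Morrison identities give

$$E\operatorname{tr}\{M(\bar\Pi-\Pi)\}=n_IE\frac{z_1^T\bar\Pi M\Pi_-z_1}{x+z_1^T\Pi_-z_1}-Nb\,E\operatorname{tr}(\bar\Pi M\Pi\bar H).$$

The numerator has $L_2$ norm at most $C\bar sh^{4m}$, and $n_I\bar sh^{4m}/\tau\le C\Delta$. By (11), replacing the denominator by $y(W_1)$ costs $o(\Delta)$. So does replacing $n_I$ by $Nb$, $\Sigma_G(W_1)$ by $\Sigma$, and the law of $W_1$ by the uniform law.

What remains is $Nb\,E\operatorname{tr}\{\bar\Pi M(\Pi_--\Pi)\bar H\}$. Its absolute value is at most

$$CE\operatorname{tr}(\Pi_--\Pi)\le C\bar sh^{4m}/\tau=o(\Delta).$$

Thus, uniformly over such $M$,

$$E\operatorname{tr}(M\Pi)=\operatorname{tr}(M\bar\Pi)+o(\Delta), \tag{12}$$

and the same holds for $\Pi_-$.

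*Step 3: The fixed point.* Put $y_-=\inf_Iy$ and $F=\sum_l\lambda_lF_l$. Then

$$\bar\Pi\succeq\operatorname{diag}\{(\Omega_{lk}^{-1}+Nb\lambda_l/y_-)^{-1}\}.$$

The sine and cosine at each frequency have the same variance. Taking $M=H(w)$ in (12) therefore gives $y_-\ge x+F(y_-)-o(\tau)$.

By (10), $F(y_0)\ge y_0-x$. Each $F_l$ is increasing and concave, and vanishes at zero. If $y_-<y_0$, then $F(y_-)\ge(y_-/y_0)(y_0-x)$, whence $x(1-y_-/y_0)\le o(\tau)$. In either case $y_-\ge\{1-o(1)\}y_0$. Taking $M=\mathrm{Id}$ in (12) and using (10), we obtain

$$E\operatorname{tr}\Pi(x)\ge(1-\gamma)\Psi-o(\Delta).$$

*Step 4: Removing the added noise.* Let $Z$ have rows $z_i^T$, and put $\mathsf K=Z\Omega Z^T$. Then

$$\operatorname{tr}\Pi(x)-\operatorname{tr}\Pi(\sigma^2)=\operatorname{tr}\big[Z\Omega^2Z^T\{(\sigma^2+\mathsf K)^{-1}-(x+\mathsf K)^{-1}\}\big]\le\iota\Delta\|\Omega\|\operatorname{tr}(x+\mathsf K)^{-1}.$$

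By the Schur complement formula and (11), the last trace has expectation

$$n_IE(x+z_1^T\Pi_-z_1)^{-1}\le\{1+o(1)\}\,n_I/y_0.$$

Since $\|\Omega\|n_I/y_0$ is bounded independently of $\iota$, letting $\iota\to0$ proves the lemma. ∎

It remains to place the prior in $\mathbb H(\mathcal A)$. In what follows, $C$ is independent of $B$ and $a$. Take a smooth $\chi$ with values in $[0,1]$, supported inside $I$, equal to one except on a fraction $B^{-1/2}$ of $I$, and satisfying $|\chi^{(i)}|\le C(B^{1/2}h)^{-i}$ for $i\le m$. Put $\beta_G=\chi\theta$ on $I$, and set the other coordinates to zero. The zero-region and buffer requirements hold by the choice of $G$. For large $B$, Leibniz's rule and (10) give

$$\sup_IE|\beta^{(m)}(w)|^2\le(1-\gamma'/2)L^2|G|.$$

Let $\mathcal E$ be the event that $\|\theta\|^2\le\operatorname{tr}\Omega+\Delta$, that $\max_j\sup_I|\theta_j|\le\kappa$, and that the smoothness bound specified below holds. By Chebyshev's inequality, the first requirement fails with probability at most $C/(\bar sB)$. The second fails with probability $o(1)$, by Gaussian tail bounds and $h\Lambda\to0$.

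*If $\bar s\to\infty$,* require $\sup_I|\beta^{(m)}|^2\le L^2|G|$. We have

$$|\beta^{(m)}|^2=\sum_{k,k'}(\chi\psi_k)^{(m)}(\chi\psi_{k'})^{(m)}\sum_l\theta_{lk}\theta_{lk'}.$$

For fixed $B$ there are boundedly many inner sums. Each has standard deviation $O(\bar s^{1/2}h^{2m})$, and its multiplier is $O(h^{-2m})$. The uniform deviation from the mean is therefore $O_p(\bar s^{1/2})$, and $\Pr(\mathcal E)\to1$.

*For general $\bar s$,* require instead $\|\beta^{(m)}\|^2\le(1-\gamma'/4)L^2|G|$. The covariance operator of $\beta^{(m)}$ has norm at most $C/B$ and trace at most $C\bar s$. Thus $\Pr(\mathcal E^c)\le C/B+o(1)$. An interval $I'$ of length at least $ah$ that meets $I$ satisfies $\int_{I'}s\ge ah|G|$, and it cuts at most two blocks. If $\mathcal E$ holds on every retained block, then

$$\int_{I'}|\beta^{(m)}|^2\le\{1-\gamma'/4+2b/(ah)\}\,L^2\int_{I'}s.$$

This meets Definition 2 when $a\ge16B/\gamma'$.

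In either case, condition the prior on $\mathcal E$ independently in each retained block. The resulting prior is supported on $\mathbb H(\mathcal A)$, and its Bayes risk is a sum over blocks.

On one block, the posterior mean $\beta^*$ satisfies $\|\beta^*\|^2\le C\Delta$. With $E$ denoting expectation under the unconditioned prior, its Bayes risk is at least

$$E\{\|\beta^*-\chi\theta\|^21_{\mathcal E}\}\ge E\|\beta^*-\theta\|^2-C\Delta\{\Pr(\mathcal E^c)^{1/2}+B^{-1/4}\}.$$

Multiplying $z_i$ by $\chi(W_i)\le1$ can only increase the Gaussian posterior covariance. Lemma 5 therefore gives $E\|\beta^*-\theta\|^2\ge(1-\gamma)\Psi-o(\Delta)$, since $n_I\sim Nb$ with probability tending to one.

Multiply by $b$ and sum over blocks. The minimax risk is at least

$$\mathcal R_n(\mathcal A)-\{C\gamma+C_\gamma B^{-1/4}+o(1)\}\Delta,$$

where the first $C$ does not depend on $\gamma$. Choosing $\gamma$ small and then $B$ large proves both assertions. ∎

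### S5 Proof of Theorem 2

Take $\lfloor1/(3\ell)\rfloor$ intervals of length $\ell$, at distance at least $\ell$ from each other and from $\{0,1\}$. Take $\bar s$ disjoint groups of $\lfloor p^{1/2}\rfloor$ coordinates. The assumptions imply $p\to\infty$.

For each interval and each group, choose one coordinate uniformly and independently, and make it active on that interval. Give it a fixed smooth bump supported in the middle half of the interval, with $m$th derivative bounded by $L$ and squared norm

$$v=c\min\{\ell^{2m+1},(\log p)/n\}.$$

For large $n$, every realization belongs to some $\mathbb H(\mathcal A)$.

Condition on all choices but one. Any two of the remaining alternatives have squared distance $2v$ and Kullback–Leibler divergence at most $\kappa^2nv/\sigma^2$. For small $c$, Fano's inequality shows that the expected loss on this interval and group is at least a constant multiple of $v$. The total Bayes risk is therefore at least a constant multiple of

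$$\bar s\min\{\ell^{2m},(\log p)/(n\ell)\}=\Delta\min\{(\ell/h)^{2m},\ h(\log p)/\ell\},$$

where we used $nh^{2m+1}=1$. The last minimum diverges. Finally, Lemma 1(b) gives $\mathcal R_n(\mathcal A)\le C\Delta$. ∎
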